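\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}
\usepackage[round]{natbib}

\newcommand{\ind}{\mathbf{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Ec}{\mathbf{E}_\star}
\newcommand{\Varc}{\mathbf{Var}_\star}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\vr}{\vec{r}}
\renewcommand{\rho}{\varrho}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\hp}{\hat{p}}
\newcommand{\hV}{\hat{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\DM}{\mathrm{DM}}
\newcommand{\IPS}{\mathrm{IPS}}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Doubly Robust Bias and Variance Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly robust estimator evaluates a policy from logged contextual bandit data, using one model for the rewards and another for the logging policy. Dud\'ik, Langford and Li (2011) found its exact bias and variance when both models may be wrong. Their variance proof expands a second moment and reassembles it. The shortest later argument we know applies the law of total variance twice.

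We give a simpler proof of both formulas in their original generality. Given the context and history, a term of the estimator is a constant plus a coin flip times an independent residual. The first moment of this product gives the bias. A coin flip equals its own square, so the second moment is just as easy, and it gives the variance. The proof has no cross terms, completes no squares, and never conditions on the action.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A log of past decisions records the outcome of each action taken and says nothing about the alternatives. A recommender system, for instance, learns how a user reacted only to the item it displayed. Offline policy evaluation asks what reward a different decision rule would have earned, using such a log alone.

The \emph{direct method} (DM) answers with a fitted reward model. The \emph{inverse propensity score} (IPS) method reweights the observed rewards using a model of the logging policy. The \emph{doubly robust} (DR) estimator \citep{Cassel76,Robins94} uses both models. The main theoretical result of \citet{Dudik11} is a pair of exact formulas for DR. The bias is the expected product of the two model errors (their Theorem~1). The variance is the sum of a reward term, a context term and a weighting penalty (their Theorem~2).

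This paper derives both formulas from one rule: multiplying a random variable by an independent coin of bias $p$ multiplies each of its moments by $p$. Section~\ref{sec:bias} uses the rule for the first moment and Section~\ref{sec:variance} for the second. Section~\ref{sec:comparison} lists the steps this saves. The formulas are not new, and our contribution is only the shorter derivation.

\subsection{Prior Work}

The formulas were extended to randomized target policies by \citet[Lemmas~3.2 and~3.3]{Dudik14} and \citet[Proposition~1]{Farajtabar18}. The first of these papers already splits the mean squared residual into reward variance and squared model error, a step we also take. The simplest earlier argument we know that allows random rewards and two wrong models is nested conditioning, which \citet[Appendix~B.2]{Su19} apply to a family of estimators containing DR. Similar decompositions for a known logging policy appear in \citet{Jiang16} and \citet{Huang21}. We keep the outer step of that argument, conditioning on the context, and remove the inner one.

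The moments of a coin times an independent variable are classical. They appear in the individual risk model of insurance \citep[Chapter~2]{Bowers97}, and the resulting variance is a case of the product formula of \citet{Goodman60}. Work on recommendation treats a DR term as a scaled and shifted coin with the outcomes held fixed \citep[see][Lemma~1]{Dai22}, which yields an analogue of the weighting penalty alone. Our proof takes the same view but leaves the outcome random. None of these results is assumed below.

\section{Problem Definition and Approach}
\label{sec:definition}

We work in the model of \citet{Dudik11}. There is a context space $\X$, a finite action set $\A$, and a distribution $D$ on pairs $(x,\vr)\in\X\times[0,1]^\A$. The log $S$ consists of $n=|S|$ rounds. In a round preceded by history $h$:
\begin{itemize}
\item A pair $(x,\vr)$ is sampled from $D$, independently of $h$.
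\item The logging policy, which does not see $\vr$, samples $a$ from $p(\cdot\mid x,h)$.
\item The tuple $(x,h,a,r_a)$ is added to the log.
\end{itemize}
Hence, given $(x,h)$, the action $a$ is independent of $\vr$, and $\vr$ has law $D(\cdot\mid x)$.

Write $\rho_j(x)=\E[r_j\mid x]$ for $j\in\A$. A target policy $\pi:\X\to\A$ has value $V^\pi=\E_x[\rho_{\pi(x)}(x)]$. We are given models $\hrho_j(x)$ and $\hp(j\mid x,h)$. As in the original analysis, they are fixed independently of $S$ and need not be accurate. Symbols without arguments refer to the target action:
\[
\rho=\rho_{\pi(x)}(x),\qquad
\hrho=\hrho_{\pi(x)}(x),\qquad
p=p(\pi(x)\mid x,h),\qquad
\hp=\hp(\pi(x)\mid x,h).
\]
Let $\ind$ be the indicator of $a=\pi(x)$. The estimator $\hV^\pi_\DR$ is the average, over the $n$ rounds, of
\begin{equation}
\label{eq:DR}
Z=\hrho+\frac{(r_a-\hrho_a(x))\,\ind}{\hp(a\mid x,h)},
\end{equation}
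where the fraction is zero if $\ind=0$. The formulas involve the two model errors and the weighted reward noise,
\[
\Delta=\hrho-\rho,\qquad
\delta=1-p/\hp,\qquad
\eps=(r_a-\rho_a(x))\,\ind/\hp.
\]
We assume only that the terms \eqref{eq:DR} and their expectations exist, that is, $\hp>0$ and $\E|Z|<\infty$ in each round. We write $\Ec$ and $\Varc$ for mean and variance given $(x,h)$. These are always finite, because rewards are bounded. The \emph{stationary} case is the one in which neither the logging policy nor its model depends on $h$.

\subsection{Existing Approaches}
\label{sec:existing}

We recall two routes to the variance, for comparison only. The first is the \emph{expansion} of \citet{Dudik11}. It writes $Z=\eps+\rho+\Delta(1-\ind/\hp)$ and squares the sum. Conditioning on the action removes two of the three cross terms. After $\Delta^2p^2/\hp^2$ is added and subtracted, the third is absorbed into the square $(\rho+\Delta\delta)^2$. The bias, computed separately, then converts the second moment into a variance.

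The second is \emph{nested conditioning}. Reduced to the present setting, it applies the law of total variance over the context and again over the action:
\[
\Var[Z]=\Var\bigl[\E[Z\mid x]\bigr]
+\E\Bigl[\Var\bigl[\E[Z\mid x,a]\bigm|x\bigr]\Bigr]
+\E\bigl[\Var[Z\mid x,a]\bigr].
\]
One then finds the mean and variance of $Z$ given $(x,a)$, followed by the mean and variance of $\E[Z\mid x,a]$ given $x$.

\subsection{A Coin Times a Residual}

Both routes split the fraction in \eqref{eq:DR} into a part due to the reward and a part due to the action. We leave it whole. It vanishes unless $a=\pi(x)$, so we may replace $a$ by $\pi(x)$ everywhere outside the indicator:
\begin{equation}
\label{eq:product}
Z=\hrho+\ind\,Y,
\qquad\text{where}\qquad
Y=\frac{r_{\pi(x)}-\hrho}{\hp}.
\end{equation}
The residual $Y$ is defined in every round, whether or not it is observed. Its conditional mean is $\mu=\Ec[Y]=-\Delta/\hp$, and the same replacement gives $\eps=\ind\,(Y-\mu)$.

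Given $(x,h)$, the baseline $\hrho$ is constant, $\ind$ is a function of $a$ with mean $p$, and $Y$ is a function of $\vr$. So $\ind$ and $Y$ are independent, and for every polynomial $f$,
\begin{equation}
\label{eq:rule}
\Ec[\ind\,f(Y)]=p\,\Ec[f(Y)].
\end{equation}

\section{Bias Analysis}
\label{sec:bias}

By \eqref{eq:rule}, the product $\ind\,Y$ has conditional mean $p\mu=-\Delta(1-\delta)$. Therefore
\begin{equation}
\label{eq:mean}
\Ec[Z]=\hrho+p\mu=\rho+\Delta\delta.
\end{equation}
In each round $\rho$ has expectation $V^\pi$. Taking expectations in \eqref{eq:mean} and averaging over rounds proves the first formula.

\begin{theorem}[{\citealp[Theorem~1]{Dudik11}}]
\label{thm:bias}
For any logging policy, adaptive or not,
\[
\E[\hV^\pi_\DR]-V^\pi=\frac1n\,\E\Bigl[\sum_{(x,h)\in S}\Delta\delta\Bigr].
\]
In the stationary case the right side equals $\E_x[\Delta\delta]$.
\end{theorem}

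The original statement follows by taking absolute values. The two simpler estimators are covered as well. IPS has $\hrho=0$, so $\Delta=-\rho$ and its stationary bias is $-\E_x[\rho\delta]$. DM replaces $1/\hp$ by $0$ throughout, so $\delta=1$ and its bias is $\E_x[\Delta]$.

\section{Variance Analysis}
\label{sec:variance}

The constant $\hrho$ does not affect the conditional variance, and $(\ind\,Y)^2=\ind\,Y^2$. So \eqref{eq:rule} gives
\begin{equation}
\label{eq:var}
\Varc[Z]=p\,\Ec[Y^2]-(p\mu)^2=p\,\Varc[Y]+p(1-p)\mu^2.
\end{equation}
The first summand is $\Ec[\eps^2]$, by \eqref{eq:rule} with $f(y)=(y-\mu)^2$. The second is $\frac{1-p}{p}\Delta^2(1-\delta)^2$, because $p\mu=-\Delta(1-\delta)$.

In the stationary case the $n$ terms are independent and identically distributed. Thus
\[
n\Var[\hV^\pi_\DR]=\Var[Z]=\E\bigl[\Varc[Z]\bigr]+\Var\bigl[\Ec[Z]\bigr]
\]
by the law of total variance. Substituting \eqref{eq:mean} and \eqref{eq:var} proves the second formula.

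\begin{theorem}[{\citealp[Theorem~2]{Dudik11}}]
\label{thm:var}
In the stationary case,
\[
\Var[\hV^\pi_\DR]=\frac1n\left(
\E[\eps^2]+\Var_x[\rho+\Delta\delta]
+\E_x\Bigl[\frac{1-p}{p}\,\Delta^2(1-\delta)^2\Bigr]\right).
\]
\end{theorem}

No overlap or second-moment assumption is needed. At a context with $p=0$, the last integrand is read as $p(1-p)\mu^2=0$, its form in \eqref{eq:var}. The law of total variance holds in $[0,\infty]$ for every integrable variable, so the theorem also holds when the variance is infinite.

The proof explains the shape of the weighting penalty. It is the odds against seeing the target action, times the square of the mean correction $p\mu$ that DR makes to the baseline. DM makes no correction and pays no penalty, while IPS starts from zero and must obtain its whole mean from the correction. The substitutions of Section~\ref{sec:bias} give
\begin{align*}
n\Var[\hV^\pi_\DM]&=\Var_x[\rho+\Delta],\\
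n\Var[\hV^\pi_\IPS]&=\E[\eps^2]+\Var_x[\rho(1-\delta)]
+\E_x\Bigl[\frac{1-p}{p}\,\rho^2(1-\delta)^2\Bigr].
\end{align*}

\section{Comparison}
\label{sec:comparison}

Table~\ref{tab:steps} records the steps in the three proofs of Theorem~\ref{thm:var}. Published versions of nested conditioning treat other or more general estimators, so we compare against the reduced version in Section~\ref{sec:existing}.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
 & Expansion & Nested conditioning & This paper\\
\hline\hline
Cross terms to evaluate & 3 & 0 & 0\\
Completes a square & yes & no & no\\
Conditions on the action & yes & yes & no\\
Uses of the law of total variance & 0 & 2 & 1\\
Conditional variances of $Z$ or its mean & 0 & 2 & 1\\
\hline
\end{tabular}
\caption{Steps in the three proofs of the variance formula.}
\label{tab:steps}
\end{table}

Relative to the expansion, the saving comes from dropping the baseline before squaring. What remains is a single product, so the whole chain of equalities shrinks to \eqref{eq:var}.

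Nested conditioning is already short, and the saving over it is correspondingly smaller. Its inner layer consists of a second variance decomposition, the intermediate variable $\E[Z\mid x,a]$, and the two moments of that variable. In our proof this layer is replaced by $\ind^2=\ind$ and $\Ec[Y^2]=\Varc[Y]+\mu^2$. The saving does not depend on the target policy being deterministic, as Appendix~\ref{app:random} shows.

\section{Conclusions}

The bias and variance of the doubly robust estimator, with both models arbitrary, follow from the first two moments of a coin times an independent residual. The calculation consists of \eqref{eq:mean} and \eqref{eq:var}. Higher moments take no further work, since the same rule gives $\Ec[(Z-\hrho)^m]=p\,\Ec[Y^m]$ for every integer $m\ge1$.

\appendix

\section{Randomized Target Policies}
\label{app:random}

This appendix is not needed for Theorems~\ref{thm:bias} and~\ref{thm:var}. Fix $(x,h)$, and let a subscript $j$ denote evaluation at action $j$. In particular, $\ind_j$ indicates $a=j$ and has mean $p_j$. Consider any term of the form
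\[
Z=b+\sum_{j}\ind_jY_j,
\]
where $b$ is constant and $Y_j$ is a bounded function of $r_j$ with mean $\mu_j$. At most one summand is nonzero, so the square of the sum is $\sum_j\ind_jY_j^2$. Independence of $a$ and $\vr$ gives, as before,
\begin{equation}
\label{eq:general}
\Ec[Z]=b+\sum_jp_j\mu_j,\qquad
\Varc[Z]=\sum_jp_j\bigl(\Varc[Y_j]+\mu_j^2\bigr)-\Bigl(\sum_jp_j\mu_j\Bigr)^2.
\end{equation}
Every estimator in the family of \citet{Su19} has terms of this form.

For DR with target probabilities $\pi_j$, restrict the sums to actions with $\pi_j>0$ and put $w_j=\pi_j/\hp_j$. Then $b=\sum_j\pi_j\hrho_j$ and $Y_j=w_j(r_j-\hrho_j)$. Since $\mu_j=-w_j\Delta_j$ and $p_jw_j=\pi_j(1-\delta_j)$, equation \eqref{eq:general} becomes
\begin{align*}
\Ec[Z]&=\sum_j\pi_j(\rho_j+\Delta_j\delta_j),\\
\Varc[Z]&=\sum_j\pi_jw_j(1-\delta_j)\bigl(\Varc[r_j]+\Delta_j^2\bigr)
-\Bigl(\sum_j\pi_j(1-\delta_j)\Delta_j\Bigr)^2.
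\end{align*}
With $h$ held fixed, averaging the first line over $x$ yields Lemma~3.2 of \citet{Dudik14}. One use of the law of total variance then yields their Lemma~3.3(i).

\end{document}
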